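# A minimax analysis of the nonparametric deformation model for distributions: registration and goodness of fit in Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $J$ samples of size $n$ on the $d$-dimensional torus, $d\ge2$, and ask whether their laws are deformations of one unknown template. Lack of fit is measured by the smallest Wasserstein variation that the deformations can achieve. For positive densities of smoothness $\alpha\ge0$ and deformations of smoothness $s>\alpha+1$, we prove that the minimax separation rate is
$$n^{-\frac{s}{2s+d-2}}\ \vee\ (n\sqrt J)^{-\frac{2(\alpha+1)}{4\alpha+d+d/s}},$$
up to factors subpolynomial in $nJ$. For $d\ge3$ this is also the minimax rate at which the samples can be registered.

## 1. Introduction

Measurements made by different instruments, or on different subjects, seldom share a coordinate system. They have to be registered before they are compared or averaged. For curves and images this is a classical topic, see Ramsay and Silverman (2005) and Allassonnière, Amit and Trouvé (2007). For distributions, a familiar example is the normalization of gene expression arrays in Bolstad et al. (2003). Registration presupposes that the samples differ only through the deformations, that is,
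$$X_{i,j}=(\varphi_j^\star)^{-1}(\varepsilon_{i,j}),\qquad 1\le i\le n,\quad 1\le j\le J,$$
where the $\varepsilon_{i,j}$ are i.i.d. with an unknown law, called the template, and the $\varphi_j^\star$ belong to a given class.

Building on Munk and Czado (1998) and Freitag and Munk (2005), del Barrio, Lescornel and Loubes (2015) proposed to check this assumption through the spread of the registered laws around their Wasserstein barycenter. Their limit theorems, developed further in del Barrio et al. (2019), concern the real line and fixed $J$. They yield a test of the model for parametric deformations. For nonparametric classes their limit degenerates under the model, and they test instead whether the lack of fit exceeds a fixed positive level. This leaves open how small a departure from a nonparametric deformation model can be detected.

Without deformations the corresponding question is well understood. We refer to Ingster and Suslina (2003) for $L^2$ separation, and to Do Ba et al. (2011) and Lee, Kim and Park (2026) for Wasserstein separation. Null limit laws for the transport cost of a uniform sample on the torus are obtained in Feng and Mordant (2026) and Feng (2026). With deformations, Collier (2012) showed that an unknown shift between two curves costs at most a logarithmic factor, and Giacofci, Meynaoui and Podgorny (2026) constructed kernel tests invariant under a group action. For the model above, the best guarantee we know of comes from estimating every density, which by Niles-Weed and Berthet (2022) gives the separation $n^{-(\alpha+1)/(2\alpha+d)}$ when $d\ge3$.

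In this paper we determine the minimax exponent in every dimension $d\ge2$, jointly in $n$ and $J$. Section 2 sets up the model and Section 3 states the rate. In Section 4 we construct a registration procedure which attains it. Section 5 derives the test and describes two families of undetectable alternatives, one for each term of the rate. Proofs are collected in Section 6.

## 2. A deformation model on the torus

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $J\ge2$. The observations $X_{i,j}$ are independent, and $X_{i,j}$ has law $\mu_j$ with density $f_j$. We identify a law with its density, and write $\varphi_\#\mu$ for the image of $\mu$ under $\varphi$.

For $\tau>0$ and $m=\lceil\tau\rceil-1$, the norm $\|u\|_{C^\tau}$ is the sum of the sup norms of the derivatives of order at most $m$ and of the $(\tau-m)$-Hölder constants of those of order $m$. We set $\|u\|_{C^0}=\sup|u|$, with no continuity required. Fix $\alpha\ge0$, $s>\alpha+1$, $M>1$ and $L>0$. We assume the following.

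**(A1)** For all $j$, $f_j\ge 1/M$ and $\|f_j\|_{C^\alpha}\le M$.

**(A2)** $\mathcal G$ is the set of diffeomorphisms $\varphi=\mathrm{id}+u$ with inverse $\mathrm{id}+v$, where $u,v$ are periodic and $\|u\|_{C^s},\|v\|_{C^s}\le L$.

The hypothesis to be tested is
$$\text{there is }\varphi^\star\in\mathcal G^J\text{ such that }\quad\varphi^\star_{1\#}\mu_1=\dots=\varphi^\star_{J\#}\mu_J.\tag{$\mathcal H$}$$
For $\alpha=0$, (A1) only bounds the densities above and below. The condition $s>\alpha+1$ says that Jacobians are smoother than densities, so that $\mathcal H$ constrains the fine structure of the $f_j$.

Let $W_p$ be the Wasserstein distance of order $p$ on $\mathbb T^d$. As in del Barrio, Lescornel and Loubes (2015), we measure the quality of $\varphi\in\mathcal G^J$, and the lack of fit of the model, by
$$V(\varphi)=\inf_\nu\Big(\frac1J\sum_{j=1}^JW_2^2(\varphi_{j\#}\mu_j,\nu)\Big)^{1/2},\qquad \Delta=\inf_{\varphi\in\mathcal G^J}V(\varphi).$$
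The optimal $\nu$ is the barycenter of Agueh and Carlier (2011). Since $\mathcal G$ is compact for the uniform norm, $\mathcal H$ holds if and only if $\Delta=0$. The minimax risk at separation $\epsilon$ is
$$\mathcal R_{n,J}(\epsilon)=\inf_\Phi\Big\{\sup_{\Delta=0}\mathbb P(\Phi=1)+\sup_{\Delta\ge\epsilon}\mathbb P(\Phi=0)\Big\}.$$
The infimum is over all tests, and the suprema are over densities satisfying (A1).

Throughout, $c$, $C$ and $n_0$ are positive constants which depend only on $d,\alpha,s,L,M$ and may change from line to line. In particular they do not depend on $J$. We always take $n\ge n_0$.

## 3. Minimax rate for the nonparametric model

Set $\beta=d/s$, $\ell=\log(nJ)$ and
$$\rho=\rho_{n,J}=n^{-\frac{s}{2s+d-2}}\ \vee\ (n\sqrt J)^{-\frac{2(\alpha+1)}{4\alpha+d+\beta}}.\tag{1}$$

**Theorem 3.1.** *Under (A1) and (A2), for all $n\ge n_0$ and $J\ge2$,*
$$\mathcal R_{n,J}(\ell^4\rho)\le\frac1\ell\qquad\text{and}\qquad\mathcal R_{n,J}\big(e^{-C\sqrt\ell}\rho\big)\ge1-\frac1\ell.$$
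*When the second term in (1) is the larger one, $e^{-C\sqrt\ell}$ can be replaced by $\ell^{-C}$.*

If $J$ is at most polynomial in $n$, the separation rate is therefore $\rho_{n,J}\,n^{o(1)}$.

The first term in (1) is the rate for estimating a $C^s$ transport map, found by Hütter and Rigollet (2021). It depends neither on $\alpha$ nor on $J$, and it is always the larger term when $d\le4$.

The second term has the form of the classical testing rate, with the dimension $d$ replaced by $d+d/s$. For bounded $J$ it has the smaller exponent exactly when
$$(s-1)(d-4)>2\alpha(d-2).$$
In that range additional samples help, through the effective size $n\sqrt J$, until the first term takes over. For instance, if $d=6$, $s=2$ and $\alpha=0$, the rate moves from $n^{-2/9}$ for two samples to $n^{-1/4}$ for $J\ge n^{1/4}$. Estimating the densities gives only $n^{-1/6}$. More generally, for $d\ge3$ both exponents in (1) are strictly larger than $(\alpha+1)/(2\alpha+d)$.

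The theorem identifies the exponent but not the exact subpolynomial factor. The test which attains it uses the values of $\alpha$ and $s$ and an exhaustive search, and we make no claim about computational efficiency. We leave aside $d=1$, where the empirical measures already estimate $\Delta$ at the rate $n^{-1/2}$.

## 4. Estimation of the deformations

### 4.1. A multiscale alignment criterion

For $\varphi\in\mathcal G^J$ put
$$\Psi_{jk}=\varphi_j^{-1}\circ\varphi_k,\qquad m_j(\varphi)=\frac1J\sum_{k=1}^J\Psi_{jk\#}\mu_k.$$
Thus $m_j(\varphi)$ is the pooled registered law, carried back to the coordinates of sample $j$. We compare it with $\mu_j$ in those coordinates. Deforming the template instead of the data is advocated for images in Allassonnière, Amit and Trouvé (2007). Here it makes the within-sample part of a quadratic criterion independent of $\varphi$, which is what allows the gain in $J$.

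Fix an orthonormal basis of $L^2(\mathbb T^d)$ made of the constant function and periodized, compactly supported $C^1$ wavelets which annihilate polynomials of degree at most $2s$. For a scale $t\in\{1,\frac12,\frac14,\dots\}$, let $E_t(x)$ be the vector of the $(2^d-1)t^{-d}$ wavelets of that scale, and let $b_t(\nu)=\int E_t\,d\nu$. For $J$-tuples of such vectors we use the inner product $\langle a,a'\rangle=J^{-1}\sum_ja_j\cdot a_j'$, with norm $\|a\|$. Define
$$D_t(\varphi)=\big(b_t(\mu_j-m_j(\varphi))\big)_{j\le J},\qquad S_t(\varphi)=\|D_t(\varphi)\|.$$
Split every sample into two halves of size $\lfloor n/2\rfloor$. Replacing all the $\mu_k$ by the empirical measures of the first halves gives $\hat D_t(\varphi)$, and the second halves give $\hat D_t'(\varphi)$. Then
$$T_t(\varphi)=\langle\hat D_t(\varphi),\hat D_t'(\varphi)\rangle$$
is an unbiased estimator of $S_t(\varphi)^2$.

We use the scales $t\in[r,1]$, with the notation
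$$r=\rho^{1/(\alpha+1)},\qquad h=\rho^{1/s},\qquad\eta_t=\frac\rho t,\qquad\delta_t=\begin{cases}\rho,&h<t\le1,\\ \rho\,t^{-\alpha},&r\le t\le h.\end{cases}$$
Let $\mathcal G_\delta\subset\mathcal G$ be a $\delta$-net of minimal size for the uniform norm. Let $\varphi^t$ be obtained from $\varphi$ by replacing each component with a nearest point of $\mathcal G_{\delta_t}$. When $\alpha>0$, finer scales use coarser nets.

Call $\varphi$ *$t$-spread* if each dyadic cube of side $t$ contains at most $\ell(1+nJt^d)$ of the points $\varphi_j(X_{i,j})$. This condition keeps the deformations from piling up observations taken from different samples. The set of accepted registrations is
$$\hat\Gamma=\big\{\varphi\in\mathcal G^J:\ \varphi^t\text{ is }t\text{-spread and }T_t(\varphi^t)\le\ell^5\eta_t^2\text{ for every scale }t\in[r,1]\big\}.$$
Membership depends on $\varphi$ only through $(\varphi^t)_t$, which takes finitely many values. We can therefore select measurably an element $\hat\varphi$ of $\hat\Gamma$. If $\hat\Gamma$ is empty we take the identity maps.

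### 4.2. Accuracy of the registration

**Proposition 4.1.** *Under (A1) and (A2), the following hold with probability at least $1-C\ell^{-3}$.*

*i) Every $\varphi\in\hat\Gamma$ satisfies $V(\varphi)<\ell^4\rho$.*

*ii) If $\mathcal H$ holds with deformations $\varphi^\star$, then $\varphi^\star\in\hat\Gamma$.*

The deformations need not be identifiable, so we judge an estimator by the variation that it leaves. For this loss $\hat\varphi$ has the optimal exponent.

**Theorem 4.2.** *Under (A1), (A2) and $\mathcal H$, we have $\mathbb P(V(\hat\varphi)<\ell^4\rho)\ge1-1/\ell$. If $d\ge3$, every estimator $\tilde\varphi$ with values in $\mathcal G^J$ satisfies*
$$\inf_{\Delta=0}\ \mathbb P\big(V(\tilde\varphi)\le e^{-C\sqrt\ell}\rho\big)\le C/\ell.$$

For fixed $J$ and $d\ge3$, the samples can thus be aligned polynomially more accurately than their common template can be estimated.

**Remark 1.** Suppose that the template $\mu$ is known and satisfies (A1). We may then use $(\varphi_j^{-1})_\#\mu$ in place of $m_j(\varphi)$. The term $\zeta$ in the proof of Lemma 6.3 vanishes, and the same proof gives Proposition 4.1 with $\beta$ deleted from (1). The additional $d/s$ dimensions arise because the template and the deformations are both unknown.

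## 5. Testing the model

### 5.1. Goodness of fit

If $\Delta\ge\ell^4\rho$, part i) of Proposition 4.1 forces $\hat\Gamma$ to be empty. Together with part ii), this gives the upper bound in Theorem 3.1.

**Corollary 5.1.** *Under (A1) and (A2), the test which rejects $\mathcal H$ when $\hat\Gamma=\emptyset$ has level at most $C\ell^{-3}$. Its power is at least $1-C\ell^{-3}$ whenever $\Delta\ge\ell^4\rho$.*

Exchanging the two decisions gives a test of $\Delta\ge\Delta_0$ against $\mathcal H$, for any $\Delta_0\ge\ell^4\rho$. So Theorem 3.1 also tells how small the threshold can be in the reversed testing problem of del Barrio, Lescornel and Loubes (2015).

### 5.2. Undetectable alternatives

The lower bound in Theorem 3.1 is the combination of the next two results.

**Proposition 5.2.** *Under (A1) and (A2), $\ \mathcal R_{n,J}\big(e^{-C\sqrt\ell}\,n^{-s/(2s+d-2)}\big)\ge1-1/\ell$.*

Here the alternatives are, in a few places, slightly too rough to be explained by the Jacobian of an allowed deformation. The proof uses the moment matching method of Lepski, Nemirovski and Spokoiny (1999) and Juditsky and Nemirovski (2002).

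**Proposition 5.3.** *Under (A1) and (A2), $\ \mathcal R_{n,J}\big(\ell^{-C}(n\sqrt J)^{-2(\alpha+1)/(4\alpha+d+\beta)}\big)\ge1-1/\ell$.*

Here every density carries the same random oscillating pattern, moved by small volume preserving deformations. Under the alternative, every second density carries the negative of the pattern. No allowed deformation undoes this change of sign, yet it is almost invisible in all moments up to order $\ell$. The use of a narrow frequency band to hide information from the low moments of a randomly shifted signal is inspired by Bandeira, Niles-Weed and Rigollet (2020).

## 6. Appendix

We use the following standard facts. For (F1), (F4) and (F5) see Giné and Nickl (2016), Chapters 3 and 4. For (F2) see Csató, Dacorogna and Kneuss (2012), Chapter 16. Fact (F3) is in Peyre (2018). We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the sum of the absolute values of the entries, and $|\cdot|_\infty$ for their maximum.

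**(F1)** $\log\#\mathcal G_\delta\le C\delta^{-\beta}$ for $0<\delta\le1$.

**(F2)** If $u$ is periodic and $\|u\|_{C^s}\le c$, then $\mathrm{id}+u\in\mathcal G$. Call $\Psi=\varphi^{-1}\circ\varphi'$, with $\varphi,\varphi'\in\mathcal G$, a *transfer map*. It satisfies $\|\Psi^{\pm1}-\mathrm{id}\|_{C^s}\le C$, and $\Psi^{\pm1}$ moves by at most $C\delta$ when $\varphi,\varphi'$ move by $\delta$. If $f$ satisfies (A1), then $\Psi_\#f=(f\circ\Psi^{-1})\det D\Psi^{-1}$ satisfies (A1) with $C$ in place of $M$.

**(F3)** For densities $f,g$ on $\mathbb T^d$ lying between two positive constants, $W_2(f,g)$ is comparable to $\sup\{\int u(f-g):\|\nabla u\|_2\le1\}$.

**(F4)** Each coordinate of $E_t$ is bounded by $Ct^{-d/2}$ and supported in a ball of radius $Ct$, and at most $C$ coordinates are nonzero at any point. We call any map into the same space with these three properties *localized*. The coordinates of $E_t$ have gradients bounded by $Ct^{-d/2-1}$, and
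$$|b_t(u)|\le Ct^\alpha\|u\|_{C^\alpha},\qquad|b_t(u)|\le Ct\|\nabla u\|_2,\qquad\|\nabla(a\cdot E_t)\|_2\le C|a|/t.$$

**(F5)** (Bernstein's inequality.) Let $\hat\mu_k$ be the empirical measures of one half, and $N=J\lfloor n/2\rfloor$. For fixed functions $u_k$ and $\lambda>0$, with probability at least $1-2e^{-\lambda}$,
$$\Big|\frac1J\sum_k\int u_k\,d(\hat\mu_k-\mu_k)\Big|\le C\Big(\frac1J\sum_k\|u_k\|_2^2\Big)^{1/2}\sqrt{\frac\lambda N}+C\max_k\|u_k\|_\infty\frac\lambda N.$$

We first relate $S_t$ to $V$. Let $\nu_j=\varphi_{j\#}\mu_j$ and $\bar\nu=J^{-1}\sum_k\nu_k$. By convexity of $W_2^2$ and the triangle inequality,
$$V(\varphi)^2\le\frac1J\sum_jW_2^2(\nu_j,\bar\nu)\le\frac1{J^2}\sum_{j,k}W_2^2(\nu_j,\nu_k)\le4V(\varphi)^2.$$
Since $\bar\nu=\varphi_{j\#}m_j(\varphi)$ and $\varphi_j$ is bi-Lipschitz, $W_2(\nu_j,\bar\nu)$ is comparable to $W_2(\mu_j,m_j(\varphi))$. Now (F2)–(F4) and Minkowski's inequality give
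$$c\sup_t\,tS_t(\varphi)\le V(\varphi)\le C\sum_t tS_t(\varphi),\qquad S_t(\varphi)\le Ct^\alpha,\tag{2}$$
where $t$ runs over all dyadic scales.

Next we record what the choice of $\rho$ provides. Since $\rho\ge n^{-1/2}$, there are at most $C\ell$ scales in $[r,1]$. On this interval $\rho\le\delta_t\le t$ and $\eta_t\le1$. Moreover,
$$\frac{t^{-d}}n\le\eta_t^2\quad(h\le t\le1),\qquad\qquad\frac{\delta_t^{-\beta}}n\le\eta_t^2\quad\text{and}\quad\frac{t^{-d}\delta_t^{-\beta}}{Jn^2}\le\eta_t^4\quad(r\le t\le h).\tag{3}$$
Indeed, the first term of (1) gives $h^{-d}/n\le\eta_h^2$. The first inequality follows because $d\ge2$, and the second because $\delta_t^{-\beta}\le\rho^{-\beta}=h^{-d}$. Their product is the third inequality at $t=h$. At $t=r$ the third reads $r^{-d-\beta}/(Jn^2)\le r^{4\alpha}$, which holds by the second term of (1). Both sides are multiples of powers of $t$, so it holds on all of $[r,h]$.

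The first lemma justifies the coarse nets.

**Lemma 6.1.** *Let $f$ satisfy (A1), and let $\Psi,\Psi'$ be transfer maps with $\|\Psi-\Psi'\|_\infty\le\delta$. Then*
$$|b_t(\Psi'_\#f-\Psi_\#f)|\le Ct^{-1}\min(\delta,\ \delta t^\alpha+t^s).$$
*Consequently $|S_t(\varphi)-S_t(\varphi^t)|\le C\eta_t$ for all $\varphi\in\mathcal G^J$ and all scales $t\in[r,1]$.*

*Proof.* Let $e$ be a coordinate of $E_t$. The function $e\circ\Psi'-e\circ\Psi$ is bounded by $C\delta t^{-d/2-1}$ and vanishes outside a set of volume $Ct^d$. As there are at most $Ct^{-d}$ coordinates, this gives the bound $C\delta/t$. It also settles the case $\alpha=0$.

Let $\alpha>0$. Put $v=\Psi'^{-1}-\Psi^{-1}$ and $\psi_\theta=\Psi^{-1}+\theta v$. The columns of the adjugate of a Jacobian matrix are divergence free (Piola's identity). For smooth data this yields
$$\partial_\theta\big[f(\psi_\theta)\det D\psi_\theta\big]=\operatorname{div}\big[f(\psi_\theta)\operatorname{adj}(D\psi_\theta)\,v\big].$$
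Integrating in $\theta$, we get
$$\int e\,(\Psi'_\#f-\Psi_\#f)=-\int\nabla e\cdot Gv,\qquad G=\int_0^1f(\psi_\theta)\operatorname{adj}(D\psi_\theta)\,d\theta.$$
This identity extends by approximation to continuous $f$ and $C^1$ maps.

We have $\|G\|_{C^\alpha}\le C$, $\|v\|_{C^s}\le C$ and $\|v\|_\infty\le C\delta$. Unfold the periodization, and let $P_G$ and $P_v$ be the Taylor polynomials of $G$ and $v$ at a point of the support of $e$. On that support,
$$Gv=P_Gv+O(\delta t^\alpha)=P_GP_v+O(\delta t^\alpha+t^s).$$
Since $\nabla e$ annihilates $P_GP_v$, the coefficient is at most $Ct^{d/2-1}(\delta t^\alpha+t^s)$, which gives the second bound. The last claim follows from the definition of $\delta_t$, because $t^s\le\rho$ for $t\le h$. $\square$

**Lemma 6.2.** *Let $t\in[r,1]$ and $\lambda>0$. Let $F_1,\dots,F_J$ be fixed localized maps, and put $\zeta_F=J^{-1}\sum_k\int F_k\,d(\hat\mu_k-\mu_k)$. Outside an event of probability $2e^{-\lambda}$, the condition*
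$$t^{-d/2}|\zeta_F|_\infty\le C\ell\,(1+t^{-d}/N)\tag{4}$$
*implies $|\zeta_F|^2\le C\ell\,(\ell t^{-d}+\lambda)/N$.*

*Proof.* We always have $|\zeta_F|_1\le Ct^{-d/2}$. If $t^{-d}\ge N$, the claim follows from $|\zeta_F|^2\le|\zeta_F|_1|\zeta_F|_\infty$.

Otherwise put $y=(\ell t^{-d}+\lambda)/N$. There are at most $\exp(C\ell t^{-d})$ vectors $a$ with entries in $N^{-1}\mathbb Z$ and $|a|_\infty\le Ct^{-d/2}$. Apply (F5) with $u_k=a\cdot F_k$ and take a union bound. Outside an event of probability $2e^{-\lambda}$, all these vectors satisfy
$$a\cdot\zeta_F\le C|a|\sqrt y+Ct^{-d/2}|a|_\infty\,y.$$
Take for $a$ the vector $\zeta_F$ rounded towards zero. Then $|a|^2\le a\cdot\zeta_F$, so (4) gives $|a|^2\le C\ell y$. Finally $|\zeta_F-a|^2\le Ct^{-d}/N^2\le Cy$. $\square$

**Lemma 6.3.** *With probability at least $1-C\ell^{-3}$, for every scale $t\in[r,1]$ and every $t$-spread $\varphi\in\mathcal G_{\delta_t}^J$,*
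$$|T_t(\varphi)-S_t(\varphi)^2|\le\tfrac12S_t(\varphi)^2+C\ell^4\eta_t^2.$$

*Proof.* It suffices to treat one scale with failure probability $C\ell^{-4}$. Write $\hat D_t-D_t=\xi-\zeta(\varphi)$, where
$$\xi_j=b_t(\hat\mu_j-\mu_j),\qquad\zeta_j(\varphi)=\frac1J\sum_k\int E_t\circ\Psi_{jk}\,d(\hat\mu_k-\mu_k).$$
Let $\xi',\zeta'$ be the same quantities for the second halves. Then
$$T_t-S_t^2=\langle D_t,\xi-\zeta\rangle+\langle D_t,\xi'-\zeta'\rangle+\langle\xi-\zeta,\xi'-\zeta'\rangle.\tag{5}$$
We start with three observations.

(a) Fix a tuple $a$ and let $w_j=a_j\cdot E_t$. Then $\langle a,\xi\rangle$ and $\langle a,\zeta(\varphi)\rangle$ have the form in (F5), with $u_k=w_k$ and $u_k=J^{-1}\sum_jw_j\circ\Psi_{jk}$ respectively. Their variances are at most $C\|a\|^2/N$. With probability at least $1-4e^{-\lambda}$,
$$|\langle a,\xi\rangle|+|\langle a,\zeta(\varphi)\rangle|\le C\|a\|\sqrt{\lambda/N}+Ct^{-d/2}|a|_\infty\,\lambda/N.\tag{6}$$

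(b) Let $\varphi$ be $t$-spread and let the $F_k$ be localized. Suppose that each coordinate of $F_k(x)$ vanishes unless $\varphi_k(x)$ lies in a ball of radius $Ct$ which does not depend on $k$. Counting the points in that ball proves (4). This applies to $F_k=E_t\circ\tilde\varphi_j^{-1}\circ\tilde\varphi_k$ whenever $\tilde\varphi$ is within distance $t$ of $\varphi$. If two such $\tilde\varphi$ are at distance $O(\delta)$, it also applies to $t/\delta$ times the difference of the corresponding maps.

(c) Put $\lambda_\delta=\ell J\delta^{-\beta}$. A union of $J\exp(CJ\delta^{-\beta})$ events of probability $Ce^{-\lambda_\delta}$ has probability at most $Ce^{-\ell}$. By (F1), this covers all the union bounds below.

*Fine scales, $r\le t\le h$.* Take $\lambda=\lambda_{\delta_t}$. By (3),
$$\lambda/N\le C\ell\eta_t^2,\qquad t^{-d}\lambda/N^2\le C\ell\eta_t^4.$$
The densities are bounded, so $t^{-d/2}|D_t|_\infty\le C$. By (6), the two linear terms in (5) add up to at most $\frac12S_t^2+C\ell\eta_t^2$ in absolute value, simultaneously over the net.

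The term $\langle\xi,\xi'\rangle$ does not depend on $\varphi$. The $\xi_j$ are independent and centered, with covariance matrices bounded by $C/n$ times the identity. Hence
$$\mathbb E\langle\xi,\xi'\rangle^2\le Ct^{-d}/(Jn^2)\le C\eta_t^4,$$
and $|\langle\xi,\xi'\rangle|\le\ell^2\eta_t^2$ with probability at least $1-C\ell^{-4}$.

By (b) and Lemma 6.2, simultaneously for all $j$ and all $t$-spread $\varphi$ in the net, $\zeta_j'(\varphi)$ satisfies (4) and $|\zeta_j'(\varphi)|^2\le C\ell^2(t^{-d}+\lambda)/N$. Condition on the second halves and apply (6) with $a=\zeta'(\varphi)$, for every $\varphi$ in the net. For those which are $t$-spread we obtain
$$|\langle\xi,\zeta'\rangle|+|\langle\zeta,\zeta'\rangle|\le C\ell\,\frac{\sqrt{t^{-d}\lambda}+\lambda}N+C\ell\Big(1+\frac{t^{-d}}N\Big)\frac\lambda N\le C\ell^2\eta_t^2.$$
The term $\langle\zeta,\xi'\rangle$ is handled by exchanging the halves.

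*Coarse scales, $h<t\le1$.* By (3), $\mathbb E\|\xi\|^2\le Ct^{-d}/n\le C\eta_t^2$. So $\|\xi\|\le\ell^2\eta_t$ with probability at least $1-C\ell^{-4}$.

For a $t$-spread $\varphi\in\mathcal G_\rho^J$, consider its nearest points in $\mathcal G_\delta^J$ for $\delta=\rho,2\rho,4\rho,\dots$, as long as $\delta\le t$. Telescoping writes $\zeta_j(\varphi)$ as a sum of at most $C\ell$ terms $(\delta/t)\zeta_F$. Here $F$ is as in (b), and for each $\delta$ it ranges over at most $J\exp(CJ\delta^{-\beta})$ possibilities. By Lemma 6.2 with $\lambda=\lambda_\delta$, the squared norm of each term is at most
$$C\ell^2(\delta/t)^2\,(t^{-d}+\delta^{-\beta})/n.$$
The quantity $(\delta/t)^2\delta^{-\beta}/n$ is monotone in $\delta$. At $\delta=\rho$ it equals $\eta_t^2h^{-d}/n\le\eta_t^2$. At $\delta=t$ it is at most $t^{-d}/n\le\eta_t^2$. Hence $\|\zeta(\varphi)\|\le C\ell^2\eta_t$. The same bounds hold for $\xi'$ and $\zeta'$, and the Cauchy–Schwarz inequality in (5) finishes the proof. $\square$

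**Proof of Proposition 4.1.** Work on the event of Lemma 6.3. If $\varphi\in\hat\Gamma$, then $S_t(\varphi^t)^2\le C\ell^5\eta_t^2$ for all scales $t\in[r,1]$. Lemma 6.1 gives the same bound for $S_t(\varphi)^2$. By (2),
$$V(\varphi)\le C\sum_{t\ge r}\ell^{5/2}\rho+C\sum_{t<r}t^{\alpha+1}\le C\ell^{7/2}\rho<\ell^4\rho.$$

Under $\mathcal H$ we have $m_j(\varphi^\star)=\mu_j$, so $S_t(\varphi^\star)=0$ and $S_t((\varphi^\star)^t)\le C\eta_t$. The tuple $(\varphi^\star)^t$ is not random. The number of observations that it sends to a given cube of side $t$ is a sum of independent indicators with mean at most $CnJt^d$. By Chernoff's bound, this number exceeds $\ell(1+nJt^d)$ with probability at most $(C/\ell)^\ell$. There are at most $Cn^d$ cubes over all scales. So, with probability at least $1-\ell^{-3}$, $(\varphi^\star)^t$ is $t$-spread for every $t$. Lemma 6.3 then gives $T_t((\varphi^\star)^t)\le C\ell^4\eta_t^2\le\ell^5\eta_t^2$. $\square$

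We turn to the lower bounds, where $h$ denotes the side of the cubes of a partition and is chosen anew in each proof. Let $\Pi_0,\Pi_1$ be priors on densities satisfying (A1), with $\Pi_0$ carried by $\mathcal H$. Let $\mathbb P_0,\mathbb P_1$ be the resulting laws of the data. Then
$$\mathcal R_{n,J}(\epsilon)\ge1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)-\Pi_1(\Delta<\epsilon).\tag{7}$$
To bound $\Delta$ from below, group the samples in consecutive pairs. The triangle inequality, $W_1\le W_2$ and the Lipschitz property of $\varphi_j^{-1}$ give
$$\Delta\ge\frac cJ\sum_{j\text{ even}}\ \inf_\Psi W_1(\Psi_\#f_{j-1},f_j),\tag{8}$$
with the infimum over transfer maps.

**Lemma 6.4.** *Partition $\mathbb T^d$ into cubes $B$, and write $f_j=1+F_j$. Let $F_B\in L^2(B\times\{1,\dots,J\})$ be the restriction of $(F_j)_j$ to $B$, with counting measure on the index. Suppose that under both priors $\int_BF_j=0$ for all $B$ and $j$, and that the $F_B$ are independent. Then, for any $J\ge1$,*
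$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\sum_B\Big(\sum_{m\ge1}\frac{n^m}{m!}\big\|\mathbb E_0F_B^{\otimes m}-\mathbb E_1F_B^{\otimes m}\big\|_2^2\Big)^{1/2}.$$

*Proof.* Each observation falls in $B$ with probability $|B|$, whatever $F$ is. Condition on the cube of every observation. Both mixtures then become products over the cubes, so their distance is at most the sum of the distances within the cubes.

Within $B$, the density with respect to the uniform law is the prior mean of $\prod(1+F_j(X_{i,j}))$, the product being over the observations in $B$. Expand the difference of the two densities over subsets of these observations. The terms are orthogonal, because $\int_BF_j=0$. A subset with $m_j$ points from sample $j$, and $m$ points in all, contributes the squared norm
$$|B|^{-m}\Big\|\mathbb E_0\bigotimes_jF_j^{\otimes m_j}-\mathbb E_1\bigotimes_jF_j^{\otimes m_j}\Big\|^2_{L^2(B^m)}.$$
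The expected number of such subsets is at most $|B|^m\prod_jn^{m_j}/m_j!$. The full tensor of order $m$ has $m!/\prod_jm_j!$ components of this type. The expected squared $L^2$ distance is therefore at most the series in the statement. The Cauchy–Schwarz and Jensen inequalities conclude. $\square$

**Proof of Proposition 5.2.** Let $K=\lceil\sqrt\ell\rceil$, and let $h$ be the largest reciprocal of an integer such that $nh^{2s+d-2}\le e^{-10K}$. Choose a smooth function $\chi$, supported in the open unit cube, which annihilates polynomials of degree at most $s$. Normalize it so that $\omega=\partial_1\chi$ has $\|\omega\|_2=1$. For each cube $B$ of side $h$, let $\chi_B,\omega_B$ be these functions composed with the homothety from $B$ to the unit cube.

For odd $j$ take $f_j=1$ and $\varphi_j=\mathrm{id}$. For even $j$, with $e_1$ the first coordinate vector, take
$$\varphi_j=\mathrm{id}+h^s\sum_B\theta_{j,B}\,\chi_B\,e_1,\qquad f_j=\det D\varphi_j=1+h^{s-1}\sum_B\theta_{j,B}\,\omega_B.$$
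For bounded coefficients (A1) holds, since $\|f_j-1\|_{C^\alpha}\le Ch^{s-1-\alpha}$. If all $|\theta_{j,B}|\le c_1$, for a small constant $c_1<1$, then $\varphi_j\in\mathcal G$ by (F2). In that case every $\varphi_{j\#}f_j$ is uniform and $\mathcal H$ holds.

For every transfer map, $q=\Psi_\#1$ satisfies $\|q\|_{C^{s-1}}\le C$. Hence $|\int\omega_Bq|\le C_1h^{d+s-1}$ for some constant $C_1$. Put $A=C_1+1$. The sum of the $\omega_B$ over the cubes with $\theta_{j,B}=A$ is $C/h$-Lipschitz. Integrating it against $f_j-q$ gives
$$\inf_\Psi W_1(\Psi_\#1,f_j)\ge c\,h^{d+s}\,\#\{B:\theta_{j,B}=A\}.\tag{9}$$

Let $\pi_0$ be uniform on $[-c_1,c_1]$, with orthonormal Legendre polynomials $P_i$. They satisfy $|P_i|\le\sqrt{2i+1}$ on this interval and $|P_i(A)|\le\sqrt{2i+1}\,(2A/c_1)^i$. So $w=\sum_{i\le K}P_i(A)P_i$ is bounded on the interval by $1/p$, where $p=e^{-CK}$. Also $\int Pw\,d\pi_0=P(A)$ for all polynomials $P$ of degree at most $K$. Therefore
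$$\pi_1=(1-pw)\pi_0+p\,\delta_{\{A\}}$$
is a probability measure with the same first $K$ moments as $\pi_0$ and an atom of mass $p$ at $A$. Under $\Pi_i$, let the $\theta_{j,B}$ be i.i.d. with law $\pi_i$.

The samples are independent under both mixtures, so we may apply Lemma 6.4 to each of them separately. Since $Jh^{-d}\le e^{2\ell}$, we get
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le Jh^{-d}\Big(4\sum_{m>K}\frac{(A^2e^{-10K})^m}{m!}\Big)^{1/2}\le Ce^{2\ell-4K^2}\le e^{-\ell}.$$
Under $\Pi_1$, the total number of coefficients equal to $A$ is binomial with mean $\lfloor J/2\rfloor h^{-d}p\ge e^{c\ell}$. By Chebyshev's inequality it exceeds half its mean with probability at least $1-4e^{-c\ell}$. In that case (8) and (9) give
$$\Delta\ge cph^s\ge e^{-C\sqrt\ell}\,n^{-s/(2s+d-2)}.$$
We conclude by (7). $\square$

**Proof of Proposition 5.3.** *Step 1: the priors.* Put $K=\lceil10\ell\rceil$, $Q=2K^2$ and $\Lambda=2Q(K+1)$. Define
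$$\chi(y)=\cos^Q(\pi y)\,\mathbf 1_{\{|y|\le1/2\}},\qquad g(x)=\cos(2\pi\Lambda x_1)\prod_{i=1}^d\chi(x_i).$$
The function $\chi$ is $C^{Q-1}$, with $|\chi^{(i)}|\le(\pi Q)^i$ for $i<Q$ and $\int\chi\ge1/(Q+1)$. Moreover $\int g=0$, because $\cos^Q(\pi y)$ is a trigonometric polynomial of period one and degree $Q/2<\Lambda$.

Let
$$R=(\ell Jn^2)^{-1/(4\alpha+d+\beta)},\qquad a=c_2(R/\Lambda)^\alpha,$$
and let $h$ be the reciprocal of an integer with $C_2R\le h^s\le2^sC_2R$. The constant $c_2$ is small and $C_2$ is large. Both $R$ and $R/h$ are at most $e^{-c\ell}$.

Partition $[0,1)^d$ into cubes $B$ of side $h$. Let $\mathcal Z_B$ be the set of points of $R\mathbb Z^d$ in the concentric cube of side $h/4$. Take independent variables $\sigma_z$, equal to $1$ with probability $1/3$ and to $-1/2$ with probability $2/3$. They are centered. Independently, take i.i.d. variables $\theta_{j,B}$ with density proportional to $\chi$. On $B$, set
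$$p_B(x)=\sum_{z\in\mathcal Z_B}\sigma_z\,g\Big(\frac{x-z}R\Big),\qquad f_j(x)=1+\varsigma_j\,a\,p_B(x-R\theta_{j,B}e_1).$$
Under $\Pi_0$ all the signs $\varsigma_j$ equal $1$. Under $\Pi_1$, $\varsigma_j=1$ for odd $j$ and $\varsigma_j=-1$ for even $j$. We have $\|f_j-1\|_{C^\alpha}\le Ca(\Lambda/R)^\alpha=Cc_2$, so (A1) holds.

We check that $\Pi_0$ is carried by $\mathcal H$. Let $\phi$ be smooth, supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac38,\frac38]^d$. The field
$$\big(\partial_2(x_2\phi),\,-\partial_1(x_2\phi),\,0,\dots,0\big)$$
is divergence free and equals $e_1$ on the smaller cube. Define $\varphi_j$ on $B$ as its flow at time $-R\theta_{j,B}/h$, rescaled to $B$. Then $\varphi_j$ preserves volume and maps $B$ onto itself. On the concentric cube of side $h/2$ it is the translation by $-R\theta_{j,B}e_1$.

The derivatives of $\varphi_j-\mathrm{id}$ of order $i\le\lceil s\rceil$ are $O(Rh^{-i})$. So $\|\varphi_j-\mathrm{id}\|_{C^s}\le C/C_2$, and $\varphi_j\in\mathcal G$ by (F2). Under $\Pi_0$, every $\varphi_{j\#}f_j$ equals $1+a\sum_Bp_B$.

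*Step 2: low moments.* We claim that for every $\sigma$, every odd $m\le K$ and all points $y_1,\dots,y_m$,
$$\Big|\mathbb E_\theta\prod_{i=1}^mp_B(y_i-R\theta e_1)\Big|\le e^{-Q}.\tag{10}$$
Indeed, $p_B(x)$ is $\cos(2\pi\Lambda x_1/R)$ times the envelope $\sum_z\sigma_z\prod_i\chi((x_i-z_i)/R)$. As a function of $\theta$, the product of the $m$ cosines is a convex combination of cosines whose frequencies are odd multiples of $2\pi\Lambda$. In particular no frequency is zero. By Leibniz's rule, the product of the $m$ envelopes and of $\chi(\theta)$ has its derivative of order $Q-1$ bounded by $(\pi Q(K+1))^{Q-1}$. Integrating by parts $Q-1$ times bounds the left side of (10) by $(Q+1)4^{1-Q}\le e^{-Q}$.

Consider an entry of $\mathbb E_iF_B^{\otimes m}$, $m\le K$, with $m_j$ factors from sample $j$. If all the $m_j$ are even, it is the same under both priors. Otherwise, conditioning on $\sigma$ and using (10) shows that it is at most $e^{-Q}$ in absolute value under both. The terms with $m\le K$ in the series of Lemma 6.4 thus add up to at most $4K(nJ)^Ke^{-2Q}\le e^{-K}$.

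*Step 3: high moments.* Let $F'$ be an independent copy of $F$, built from $\sigma'$ and $\theta'$. Put
$$Z=\sum_jZ_j,\qquad Z_j=n\int_BF_jF_j'.$$
The law of $Z$ is the same under both priors, and $n^m\|\mathbb E_iF_B^{\otimes m}\|_2^2=\mathbb EZ^m$. So the terms with $m>K$ add up to at most
$$4\sum_{m>K}\frac{\mathbb E|Z|^m}{m!}\le4e^{-K}\,\mathbb Ee^{3|Z|}.$$
Given $\sigma$ and $\sigma'$, the $Z_j$ are independent. By (10) with $m=1$, their conditional means are at most $ne^{-Q}$ in absolute value. Two shifted bumps overlap only if their lattice points are equal or adjacent in the direction $e_1$. Hence, with $\sigma'=0$ outside $\mathcal Z_B$,
$$|Z_j|\le na^2R^d\,Y,\qquad Y=\sum_{i=-1}^1\Big|\sum_{z\in\mathcal Z_B}\sigma_z\sigma'_{z+iRe_1}\Big|.$$
Hoeffding's lemma gives
$$\mathbb E\big[e^{3|Z|}\mid\sigma,\sigma'\big]\le C\exp\big(CJn^2a^4R^{2d}\,Y^2\big).$$
Given $\sigma'$, each of the three sums in $Y$ has at most $(h/R)^d$ independent centered terms bounded by one. Therefore $\mathbb E\exp(c(R/h)^dY^2)\le C$. Since
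$$Jn^2a^4R^{2d}(h/R)^d\le CJn^2R^{4\alpha+d+\beta}=C/\ell,$$
we get $\mathbb Ee^{3|Z|}\le C$. As $h^{-d}\le e^{2\ell}$, Lemma 6.4 now yields
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le Ce^{2\ell-K/2}\le e^{-\ell}.$$

*Step 4: separation.* Work under $\Pi_1$, on the event that at least $cR^{-d}$ of the $\sigma_z$ equal $1$. By Chebyshev's inequality this event has probability at least $1-CR^d$. Fix an even $j$ and a transfer map $\Psi$. Put $q=\Psi_\#f_{j-1}$ and $w=\Psi_\#1$. We show that $f_j$ has troughs which are too deep for $q$.

Let $\kappa=1/(4\Lambda^2)$. Since $g\ge0$ for $|x_1|\le1/(4\Lambda)$, we have
$$g\ge-\cos^2\big(\pi/(4\Lambda)\big)\ge-1+\kappa.$$
Thus $p_B\ge-1+\kappa$, and
$$q\ge(1-a+a\kappa)\,w.\tag{11}$$
On the other hand, $f_j=1-a$ at each point $z+R\theta_{j,B}e_1$ with $\sigma_z=1$. Since $g$ is $C\Lambda$-Lipschitz, $f_j\le1-a+a\kappa/2$ on the disjoint balls of radius $cR\kappa/\Lambda$ around these points. Let $u\ge0$ be the sum of the cones of height one over these balls, and write $[v]=\int uv\big/\int u$. Then
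$$\int u\ge\ell^{-C},\qquad\operatorname{Lip}(u)\le\ell^C/R,\qquad[f_j]\le1-a+a\kappa/2.\tag{12}$$

It remains to control the Jacobian $w$. Take a smooth, even, compactly supported kernel which reproduces polynomials of degree at most $s$. Let $\Theta$ be its version with bandwidth $R'=R\ell/\kappa$. We have
$$\Theta*q(x)=\Theta*w(x)+\int\Theta(x-\Psi(y))\,F_{j-1}(y)\,dy.$$
The first term is $w(x)+O(R'^{\,s-1})$. In the second, $F_{j-1}$ is a sum of bumps with zero integral, height at most $a$ and diameter $CR$. The kernel factor oscillates by at most $CR\,R'^{\,-d-1}$ on each bump, and the bumps that it meets have total volume at most $CR'^{\,d}$. So the second term is $O(aR/R')$. Since $s-1>\alpha$ and $R\le e^{-c\ell}$, both errors are $O(a\kappa/\ell)$. The same argument applies to $f_j$. Thus, uniformly,
$$\Theta*q=w+O(a\kappa/\ell),\qquad\Theta*f_j=1+O(a\kappa/\ell).\tag{13}$$

Let $\tau$ be the larger of $|[q-f_j]|$ and $|[\Theta*(q-f_j)]|$. Using $u$ and $\Theta*u$ as Lipschitz test functions, (12) gives $\tau\le\ell^CW_1(q,f_j)/R$. By (13), $[w]\ge1-\tau-Ca\kappa/\ell$. Together with (11) and (12), this yields
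$$\tau\ge[q]-[f_j]\ge a\kappa/2-\tau-Ca\kappa/\ell.$$
Hence $\tau\ge a\kappa/5$ and $W_1(q,f_j)\ge\ell^{-C}R^{\alpha+1}$. By (8),
$$\Delta\ge\ell^{-C}(n\sqrt J)^{-2(\alpha+1)/(4\alpha+d+\beta)},$$
and (7) completes the proof. $\square$

**Proof of Theorem 4.2.** The first claim follows from Proposition 4.1. For the second we turn an estimator into a test.

By Theorem 3.1 there is $\rho_1=e^{-C\sqrt\ell}\rho$ with $\mathcal R_{2n,J}(\rho_1)\ge1-1/\ell$. Suppose that $\mathbb P(V(\tilde\varphi)\le\rho_1/\ell^3)\ge p_0$ throughout $\mathcal H$. Given $2n$ observations per sample, compute $\tilde\varphi$ from the first $n$ and the statistics $T_t$ from the others. Accept $\mathcal H$ if
$$t^2T_t(\tilde\varphi)\le\rho_1^2/\ell^4\qquad\text{for all scales }t\ge r_1=(\rho_1/\ell)^{1/(\alpha+1)}.$$

Condition on $\tilde\varphi$. By observation (a) in the proof of Lemma 6.3, which holds at every scale, the covariance operator of $\hat D_t$ has norm at most $C/N$. It acts on a space of dimension at most $CJt^{-d}$. Hence
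$$\operatorname{Var}T_t\le C\Big(\frac{S_t^2}N+\frac{t^{-d}}{Jn^2}\Big).$$
Since $d\ge3$, $\rho_1$ exceeds both $(n\sqrt J)^{-1/2}$ and $(n\sqrt J)^{-2(\alpha+1)/(4\alpha+d)}$ by a factor $e^{c\ell}$. Checking the endpoints $t=1$ and $t=r_1$, we find that $t^2/N$ and $t^{2-d/2}/(n\sqrt J)$ are at most $\rho_1^2/\ell^7$ on $[r_1,1]$. This interval contains at most $C\ell$ scales. By Chebyshev's inequality, with probability at least $1-C/\ell$ all of them satisfy
$$t^2|T_t-S_t^2|\le\tfrac12t^2S_t^2+C\rho_1^2/\ell^5.$$
On this event, (2) shows that the test accepts whenever $V(\tilde\varphi)\le\rho_1/\ell^3$. It also shows that acceptance implies $\Delta\le V(\tilde\varphi)\le C\rho_1/\ell<\rho_1$. Therefore $\mathcal R_{2n,J}(\rho_1)\le1-p_0+C/\ell$, and so $p_0\le C/\ell$. The factor $\ell^{-3}$ is absorbed into $e^{-C\sqrt\ell}$. $\square$
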